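\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Regret of Streaming Crowdsourced Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of binary tasks is submitted to $n$ independent labellers with unknown error probabilities, each of whom answers with probability $\alpha$. Bonald and Combes showed that the cumulative regret with respect to the optimal vote can be kept finite. Their bound scales as $n/(\alpha^4\lambda^2)$, where $\lambda$ is the margin of that vote. Under the same assumptions, we give a streaming algorithm with linear memory whose regret decays exponentially in $n\alpha$ and grows only linearly in $1/\lambda$. We also prove a lower bound for all algorithms. Over a wide range of parameters, the two bounds determine the minimax regret up to a universal constant, provided that either no margin is assumed or $n\alpha$ is bounded by a constant. Otherwise they differ by a factor $O(\sqrt{n\alpha})$. For a random crowd, whose margin is exponentially small, we show that the total regret is polynomial in $n$.
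\end{abstract}

{\bf Keywords:} Crowdsourcing; streaming algorithms; minimax regret; weighted majority vote; anti-concentration.

\section{Introduction}

Many training sets are labelled by crowds. Each item is shown to a few people of uneven competence, and their answers are merged by a vote. The best vote weights each labeller according to her error probability. These probabilities are not known, and since the true labels are never revealed, they have to be learned from the agreement between labellers while the tasks are being classified.

The cost of this learning is the {\it cumulative regret}, the expected number of mistakes made in excess of the best vote. Bonald and Combes \cite{BC16} proved that a streaming algorithm can keep it finite over an infinite stream. Their bound leaves the true size of the regret open. It increases with the number $n$ of labellers, although large crowds rarely err. It is of order $n^5$ when each task receives a bounded number of answers on average. It is also quadratic in the inverse of a margin $\lambda$ which, for a typical crowd, is exponentially small in $n$.

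In this paper, we design a streaming algorithm that compares each labeller both with the whole crowd and with a {\it committee} selected from past tasks. It uses the resulting weights only when they are accurate enough to be trusted. The algorithm stores $O(n)$ numbers and needs no information on the error probabilities.

We bound its regret under the assumptions of \cite{BC16}, and we bound the regret of every algorithm from below. The table gives the orders of magnitude after $t\ge Cn$ tasks, for a fixed average error probability, individual error probabilities bounded away from $0$ and $1$, and small $\lambda$. Here $\alpha$ is the answer probability and $\rho<1$ is an explicit number.
\begin{center}
\begin{tabular}{lccc}\hline
 & Bound of \cite{BC16} & Theorem \ref{th:regret} & Lower bound (Theorem \ref{th:lower})\\ \hline
$n\alpha$ fixed & $n^5/\lambda^2$ & $\min(\sqrt{nt},\,n/\lambda)$ & $\min(\sqrt{nt},\,n/\lambda)$\\
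$\alpha$ fixed & $n/\lambda^2$ & $\rho^n\min(\sqrt t,\,\sqrt n/\lambda)$ & $\rho^n\min(\sqrt t,\,1/\lambda)$\\ \hline
\end{tabular}
\end{center}
The general statements are non-asymptotic and have universal constants. The first row is the sparse regime, whose analysis is proposed as future work in \cite{BC16}. In that regime we also show that a random crowd has total regret $O(n\log n)$, whereas the earlier bound is exponential in $n$.

After a review of the literature, Section \ref{sec:model} introduces the model and the algorithm, and Section \ref{sec:perf} states the upper bounds. The lower bound is in Section \ref{sec:lower}, random crowds are treated in Section \ref{sec:random}, and Section \ref{sec:conc} lists what remains open. The theorems are proved in the appendices.

\section{Related Work}

The model goes back to Dawid and Skene \cite{DS79}, who fitted it by expectation-maximization (EM). Guarantees came later, for message passing \cite{KOS11}, spectral methods \cite{GKM11,DDKR13}, weighted votes \cite{LY14} and suitably initialized EM \cite{GZ13,ZCZJ14}. Gao, Lu and Zhou \cite{GLZ16} identified the exact exponent of the optimal error rate. These results concern the error rate itself. They do not show that its difference with the error rate of the best vote is summable over the tasks.

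The closest work is \cite{BC16}, from which we take the model, the assumptions, the definition of the regret and the idea of inverting agreement rates. The same authors later proposed triangular estimation \cite{BC17}. It is minimax optimal for estimating the error probabilities over a class of crowds that may contain only three informative labellers. It uses $O(n^2)$ memory, and its regret is not analysed. Manino, Tran-Thanh and Jennings \cite{MTJ19} give a Bayesian streaming algorithm with asymptotic guarantees on the error rate. Liu and Liu \cite{LL15} bound the regret of a different problem, the selection of labellers. We know of no improvement of the regret bound of \cite{BC16}, and of no lower bound on that regret.

Votes with estimated weights are studied by Berend and Kontorovich \cite{BK15} when true labels are available, and by Bai et al.\ \cite{BW24}. That a margin speeds up the convergence of plug-in classifiers is well known \cite{AT07}.

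Several of our tools are borrowed. Reweighting the crowd by an earlier estimate is the principle of the iterative methods above. The change of measure in Proposition \ref{pr:excess} is the classical one, used for this model in \cite{GLZ16}. The Littlewood--Offord inequality \cite{E45} has been used to control perturbations of threshold functions, for instance in \cite{DS13}. Our bound for majority vote uses an averaging argument of Hoeffding \cite{H56}, and the lower bound is a multiscale version of Assouad's method \cite{T09}.

\section{Model and Algorithm}\label{sec:model}

\subsection{Model}

There are $n\ge3$ labellers. The true answers $G(1),G(2),\ldots$ are independent and uniform on $\{+1,-1\}$. On task $t$, labeller $i$ outputs $X_i(t)=G(t)V_i(t)$, where $V_i(t)$ equals $1$, $-1$ or $0$ with probabilities $\alpha(1-p_i)$, $\alpha p_i$ and $1-\alpha$. The $V_i(t)$ are independent of each other and of the true answers. We write $\theta_i=1-2p_i$, and $N(t)=\sum_i|X_i(t)|$ for the number of answers. The index $t$ is often omitted. An algorithm knows $n$ and $\alpha\in(0,1]$, but not $p$. It outputs $\hat G(t)\in\{+1,-1\}$ as a possibly randomized function of $X(1),\ldots,X(t)$.

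The letters $c,C$ denote positive universal constants, which may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

\subsection{Weighted majority vote}

Let $\eta=\min_ip_i(1-p_i)$. As in \cite{BC16}, we assume $\eta>0$ whenever the regret is discussed. Let $w_i=\log(1/p_i-1)$ and $W=w^TX$. If $P^\pm$ is the law of $X$ given $G=\pm1$, then $P^+(x)/P^-(x)=e^{w^Tx}$. The optimal decision $G^\star$ is therefore the sign of $W$. Ties are broken uniformly at random in all votes.

Let $b_i=1-\alpha+\alpha\sqrt{1-\theta_i^2}$ and $B=\prod_ib_i$. Then $Q=\sqrt{P^+P^-}/B$ is a probability distribution. Under $Q$ the $X_i$ are independent and symmetric, and
$$
\beta_i:=Q(X_i\ne0)=\alpha\sqrt{1-\theta_i^2}\big/b_i\ \in\ \Big[\alpha\sqrt{1-\theta_i^2},\ \alpha\Big].
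$$
We write $\EE_Q$ when the labels of the current task have law $Q$, the earlier tasks keeping their true law.

\begin{proposition}\label{pr:excess}
For any algorithm and any task,
$$
\PP(\hat G\ne G)-\PP(G^\star\ne G)=\EE\big[\tanh(|W|/2)\indic\{\hat GW<0\}\big]=B\,\EE_Q\big[\sinh(|W|/2)\indic\{\hat GW<0\}\big].
$$
\end{proposition}
\bp
Given all labels so far, $G$ has mean $\tanh(W/2)$. This gives the first equality. The second follows from $\PP(X=x)=BQ(x)\cosh(w^Tx/2)$.
\ep

\subsection{Average error probability}

Let $q=\frac1n\sum_ip_i$ and $M=\sum_i\theta_i=n(1-2q)$. We keep the standing assumption of \cite{BC16}.

\begin{assumption}\label{a:q}
The average error probability satisfies $q<\frac12-\frac1n$, that is, $M>2$.
\end{assumption}

Define
$$
\gamma=\Big(\frac{M-2\max_i\theta_i}{n}\Big)^2,\qquad \kappa=\min(1,n\alpha\gamma)\min(1,n\gamma)^2,\qquad d=\max(1,n\alpha).
$$
The number $\gamma\in(0,1]$ is the parameter of the same name in \cite{BC16}, written in closed form. The number $\kappa$ measures the loss due to the absence of true labels. When $n\alpha\ge1$, $d$ is the mean number of answers per task.

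\subsection{Prediction error rate}

Fix any $\mu$ with $0<\mu\le\min(1-2q,\frac45)$. It is used in the analysis only. Let
$$
s=d\mu^2,\qquad \rho=1-\alpha+\alpha\sqrt{1-\mu^2},\qquad D=\alpha(\|\theta\|^2-n\mu^2),\qquad k=\#\{i:|\theta_i|\ge\mu/8\}.
$$
Since $M\ge n\mu$, we have $D\ge\alpha\sum_i(\theta_i-\mu)^2\ge0$. The quantity $B$ sets the scale of the prediction error, and it equals $\rho^n$ when all $\theta_i$ equal $\mu$.

\begin{proposition}\label{pr:B}
We have $e^{-s}\le\rho^n\le e^{-n\alpha\mu^2/2}$ and $B\le\rho^ne^{-D/2}$. If $s\ge4$ then $\kappa=1$.
\end{proposition}
\bp
We have $1-\alpha\mu^2/2\ge\rho\ge(1-\mu^2)^{\alpha/2}\ge e^{-\alpha\mu^2}$, using $\mu\le\frac45$ in the last step. The function $x\mapsto\log(1-\alpha+\alpha\sqrt{1-x})$ is concave, and its slope at $\mu^2$ is at most $-\alpha/2$. Bounding it by its tangent at $\mu^2$ and summing over $x=\theta_i^2$ gives the bound on $B$. If $s\ge4$, then $d=n\alpha$ and $M\ge n\mu\ge4$. Hence $\gamma\ge\mu^2/4$ and $n\alpha\gamma\ge1$.
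\ep

\subsection{Committee-based algorithm}

The stream is divided into epochs. For $m=1,2,4,\ldots$, the epoch of length $m$ consists of tasks $m,\ldots,2m-1$. Each epoch has a committee $K\subset\{1,\ldots,n\}$, chosen before it starts. The first committee is the whole crowd.

\subsubsection*{Agreement rates}
During an epoch we accumulate, for each labeller $i$,
$$
y_i=\frac1{m\alpha^2}\sum_{t=m}^{2m-1}X_i(t)\sum_{j\ne i}X_j(t),\qquad
z_i=\frac1{m\alpha^2}\sum_{t=m}^{2m-1}X_i(t)\sum_{j\in K\setminus\{i\}}X_j(t).
$$
Let $f_x(a)=a(x-a)$ and $M_K=\sum_{j\in K}\theta_j$. Given $K$,
\begin{equation}\label{eq:means}
\EE y_i=f_M(\theta_i),\qquad \EE z_i=\theta_iM_K-\theta_i^2\indic\{i\in K\}.
\end{equation}

\subsubsection*{Fixed-point equation}
For $x\ge2$, the function $f_x$ is strictly increasing on $[-1,1]$. Let $\phi_i(x)$ be the minimizer of $|f_x(a)-y_i|$ over $a\in[-1,1]$. It is continuous in $x$. Its absolute value is non-increasing in $x$, because $|f_x(a)|$ is non-decreasing in $x$. Hence
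$$
F(x)=x^2-\sum_i\big(y_i+\phi_i(x)^2\big)
$$
is continuous and increases to infinity. Let $\bar M$ be the smallest $x\ge2$ with $F(x)\ge0$. The {\it pilot} estimates are
$$
\bar\theta_i=\phi_i(\bar M),\qquad \bar M_K=\frac1{\bar M}\sum_{j\in K}(y_j+\bar\theta_j^2).
$$

\subsubsection*{Estimator}
If $\bar M_K\ge\bar M/4$, the committee is {\it accepted}, and $\hat\theta_i$ is the projection on $[-1,1]$ of
$$
\big(z_i+\bar\theta_i^2\indic\{i\in K\}\big)/\bar M_K.
$$
Otherwise $\hat\theta=\bar\theta$. We set $\hat p_i=(1-\hat\theta_i)/2$. The committee of the next epoch is $\{i:\bar\theta_i\ge\bar M/(4n)\}$.

\subsubsection*{Algorithm}
The estimate from the epoch of length $m$ is used throughout the next epoch. Let
$$
\eta_m=\sqrt{C_0d/(\alpha m)},
$$
where $C_0$ is a universal constant fixed in Appendix \ref{app:regret}. If $\hat p_i(1-\hat p_i)\ge\eta_m$ for every labeller $i$ who answers the current task, we output the weighted majority vote with weights $\hat w_i=\log(1/\hat p_i-1)$. Otherwise, and on the first task, we output the plain majority vote. We call this the committee-based (CB) algorithm.

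\section{Performance guarantees}\label{sec:perf}

\subsection{Accuracy of the estimation}

Let $\hat p(t)$ be the latest estimate available after $t$ tasks.

\begin{theorem}\label{th:conc}
For all $i$, $t\ge1$ and $\varepsilon>0$,
$$
\PP\big(|\hat p_i(t)-p_i|\ge\varepsilon\big)\le2\exp(-c\,\alpha\kappa\,t\varepsilon^2).
$$
Moreover,
$$
\EE\|\hat p(t)-p\|^2\lesssim\frac1{\alpha\kappa t}\Big(k(1+D)+\frac n{\alpha\kappa\mu^2t}\Big).
$$
\end{theorem}

Theorem 1 of \cite{BC16} bounds $\PP(\|\hat p(t)-p\|_\infty\ge\varepsilon)$ by $2n\exp(-\gamma^3\alpha^4t\varepsilon^2/8)$ for $\varepsilon\le\frac1{20}$. By the union bound, we replace $\gamma^3\alpha^4$ with $\alpha\kappa$, up to a constant. This is always at least $\gamma^3\alpha^2$. When $n\alpha\gamma\ge1$ it equals $\alpha$, the rate obtained when the true labels are revealed. The second inequality is the purpose of the committee: its leading term counts only the $k$ informative labellers.

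\subsection{Complexity}

The algorithm stores $O(n)$ numbers. A task changes $y_i$ and $z_i$ only for the labellers who answer it. Once $\sum_jX_j$ and $\sum_{j\in K}X_j$ are computed, the update and the vote thus take $O(1+N(t))$ operations. At the end of each of the $O(\log t)$ epochs, $\bar M$ is found by bisection, at cost $O(n)$ per step. As in \cite{BC16}, the analysis treats this one-dimensional search as exact.

\subsection{Regret}

The simple regret is $r(t)=\PP(\hat G(t)\ne G(t))-\PP(G^\star(t)\ne G(t))$, and the cumulative regret is $R(t)=\sum_{u\le t}r(u)$. The margin, which we cap at $1$, is
$$
\lambda=\min\big(1,\ \min\{|w^Tx|:x\in\{-1,0,1\}^n,\ w^Tx\ne0\}\big).
$$
Define
\begin{equation}\label{eq:Psi}
\Psi(t)=\rho^n\left[\sqrt{\frac t{\alpha\kappa}}+\frac{\sqrt d}{\alpha\kappa\mu}\log\Big(2+\frac t{t_0}\Big)\right],\qquad t_0=\frac d{\alpha\kappa\min(1,s)}.
\end{equation}

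\begin{theorem}\label{th:regret}
Assume that $\eta>0$. Let $\sigma_t=\sqrt{d/(\alpha\kappa\eta^2t)}$ and
$$
\Phi(\sigma)=\frac\sigma{\sqrt d}+\min\Big(\sigma,\frac{\sigma^2}{\sqrt s},\frac1{\sqrt s}\Big).
$$
For all $t\ge1$, the CB algorithm satisfies
\begin{equation}\label{eq:simple}
r(t)\lesssim\rho^n\,\Phi(\sigma_t)\min\Big(1,\frac{\sigma_t^2}{\lambda^2}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:cumul}
R(t)\lesssim\frac1{\eta^2}\Psi\Big(\min\Big(\eta^2t,\frac d{\alpha\kappa\lambda^2}\Big)\Big)\qquad\text{and}\qquad R(\infty)\lesssim\frac{d\,\rho^n}{\alpha\kappa\eta^2\lambda}.
\end{equation}
\end{theorem}

For margins at most $1$, Theorem 2 of \cite{BC16} gives a bound of order $n/(\gamma^3\alpha^4\eta^2\lambda^2)$. Our bound on $R(\infty)$ is at most $C\rho^n\lambda\alpha^2d/n$ times that quantity. The first bound in \eqref{eq:cumul} remains finite when $\lambda$ tends to $0$, and it gives the entries of the table in the introduction.

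The two terms of $\Psi$ have different origins. The square root comes from ties between labellers of almost equal weights. The logarithm comes from the density of $W$ near $0$. The next section shows that both are unavoidable.

\section{Lower Bound}\label{sec:lower}

Fix $n$, $\alpha$, $\mu$ and $\lambda_0\ge0$. Let $\cP$ be the set of vectors $p$ with $1-2q\ge\mu$, $\eta\ge\frac1{30}$ and $\lambda\ge\lambda_0$. The minimax regret is
$$
R^\star(t)=\inf\ \sup_{p\in\cP}R(t).
$$
The infimum is over all algorithms, which may know $\mu$ and $\lambda_0$ and may use unlimited memory. Let $\kappa^\star=\min(1,s)$, and let $\Psi^\star$ and $t_0^\star$ be given by \eqref{eq:Psi} with $\kappa^\star$ in place of $\kappa$.

\begin{theorem}\label{th:lower}
Assume that $n\alpha\ge1$, $4/\sqrt n\le\mu\le\frac45$ and $\lambda_0\le c\sqrt{\kappa^\star/d}$. For all $t\ge t_0^\star=n/(\kappa^\star)^2$,
$$
\Psi^\star\Big(\min\Big(t,\frac1{\alpha\kappa^\star\lambda_0^2}\Big)\Big)\ \lesssim\ R^\star(t)\ \lesssim\ \Psi^\star\Big(\min\Big(t,\frac d{\alpha\kappa^\star\lambda_0^2}\Big)\Big).
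$$
The upper bound is achieved by the CB algorithm.
\end{theorem}

Since $\Psi^\star(dt)\lesssim\sqrt d\,\Psi^\star(t)$, we obtain the following.

\begin{corollary}
Under the assumptions of Theorem \ref{th:lower}, $R^\star(t)\asymp\Psi^\star(t)$ whenever $\alpha\kappa^\star\lambda_0^2t\le1$, and in particular when $\lambda_0=0$. At every horizon $t\ge t_0^\star$, including $t=\infty$, the CB algorithm is minimax optimal up to a factor $C\sqrt{n\alpha}$.
\end{corollary}

\section{Random Crowds}\label{sec:random}

Suppose that $p_1,\ldots,p_n$ are drawn once, independently, from densities bounded by $H$ and supported in $[\eta_0,1-\eta_0]$, with $\eta_0>0$. Almost surely the $2^n$ subset sums of the weights are distinct, and they lie in an interval of length $\sum_i|w_i|$. Hence $\lambda=O(n2^{-n})$, and the bound of \cite{BC16} is at least of order $4^n/n$. The actual regret is much smaller, because the answer patterns with a tiny margin are rare.

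\begin{theorem}\label{th:random}
Let $\delta\in(0,\frac12)$. With probability at least $1-\delta$ over $p$, either Assumption \ref{a:q} fails or the CB algorithm satisfies
$$
R(\infty)\le C'\,\frac{d^3\log(n/\delta)}{\alpha\kappa\delta},
$$
where $C'$ depends only on $H$ and $\eta_0$.
\end{theorem}

For instance, let $n\alpha\ge1$ be fixed and let the $p_i$ have a common law with mean below $\frac12$. With probability tending to $1$, Assumption \ref{a:q} holds and $\kappa$ is bounded away from $0$. The total regret is then $O(n\log n)$ in probability.

\section{Conclusion}\label{sec:conc}

We have determined the minimax regret of crowdsourced classification without a margin, up to a universal constant and in the range of Theorem \ref{th:lower}, and shown that linear memory suffices to attain it. With a margin, the finite regret found in \cite{BC16} decays exponentially in the number of answers per task, and its exact order is now known in the sparse regime.

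Some questions remain. In the dense regime with a margin, our bounds differ by a factor of up to $\sqrt{n\alpha}$ at long horizons. Pooling labellers who have equal weights may reduce this gap. We do not claim that the dependence on $\eta$ is optimal, nor that the upper bound is tight outside the range of Theorem \ref{th:lower}. Finally, the constants, including $C_0$, have not been optimized, and the algorithm has not been tested on data.

\appendix

\section{Proof of Theorem \ref{th:conc}}

\subsection{Outline}

We fix an epoch of length $m$ and condition on its committee $K$, which is independent of its tasks. We control in turn the agreement rates, the pilot estimates and the final estimates. The randomness of $K$ is used only at the end.

Let $\|Y\|_\psi=\inf\{a>0:\EE e^{Y^2/a^2}\le2\}$ be the sub-Gaussian norm \cite[Section 2.5]{V18}. We write $Y\preceq a$ when $\|\min(|Y|,1)\|_\psi\lesssim a$. Equivalently, $\PP(|Y|\ge u)\le2e^{-cu^2/a^2}$ for all $u\in(0,1]$. If $Y\preceq a$, $Y'\preceq a$ and $A\ge1$, then $Y+Y'\preceq a$ and $AY\preceq Aa$. If $|Y|\le2$, then $Y\preceq a$ is equivalent to $\|Y\|_\psi\lesssim a$.

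\subsection{Intermediate results}

Let $\tilde y_i=y_i-\EE y_i$, $\tilde z_i=z_i-\EE z_i$, $L=\max(M,|M_K|)$ and $g=n\sqrt\gamma\le M$. Let
$$
\omega=\max(1,n/g^2),\quad \kappa_0=\min(1,\alpha M^2/n)\ge\kappa,\quad \epsilon_0=(\alpha\kappa_0m)^{-1/2},\quad\epsilon=(\alpha\kappa m)^{-1/2}.
$$
If $M\ge4$ then $g\ge M/2$, and otherwise $g^2/M^2\ge g^2/16$. In both cases $\kappa_0g^2/M^2\ge\min(1,\alpha g^2/n)/16$, that is,
\begin{equation}\label{eq:eps}
\omega(M/g)\epsilon_0\le4\epsilon.
\end{equation}

\begin{lemma}\label{lem:fluct}
We have
$$
\frac{\tilde z_i}L\preceq\sqrt{\frac1{\alpha m}\Big(1+\frac{|K|+L}{\alpha L^2}\Big)}\lesssim\epsilon_0
\qquad\text{and}\qquad
\frac1{ML}\sum_{j\in K}\tilde y_j\preceq\sqrt\omega\,\epsilon_0.
$$
In particular, taking the whole crowd for $K$, $\tilde y_i/M\preceq\epsilon_0$ and $\sum_i\tilde y_i/M^2\preceq\sqrt\omega\,\epsilon_0$.
\end{lemma}
\bp
Note that $X_iX_j=V_iV_j$. Let $T=\sum_{j\in K\setminus\{i\}}V_j$, so that $|\EE T|\le2\alpha L$. Let $v=\alpha(|K|+L)+4\alpha^2L^2$ and $|\nu|\le\min(1,1/(2\sqrt v))$. Using twice the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
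$$
\EE e^{\nu T}\le\exp(\nu\EE T+\alpha|K|\nu^2)\le1+\nu\EE T+2v\nu^2.
$$
Averaging over $V_i$ gives $\EE e^{\nu V_iT}\le\exp(\nu\EE[V_iT]+2\alpha v\nu^2)$. For $u\le1$, the values $\nu=\pm u\alpha L/(4v)$ are admissible, and Chernoff's bound gives
$$
\PP(|\tilde z_i|\ge uL)\le2\exp\big(-m\alpha^3L^2u^2/(8v)\big).
$$
This is the first claim. The comparison with $\epsilon_0$ follows from $|K|+L\le2n$ and $L\ge M$.

For the second claim, let $U=\frac ML\sum_{j\in K}\sum_{i\ne j}V_iV_j$, $v'=n\alpha+\alpha^2M^2$ and $b=C(n+\alpha^2M^2)$, with $C$ large. We show that
\begin{equation}\label{eq:U}
\EE\big[U^2e^{|U|/b}\big]\lesssim v'^2.
\end{equation}
If $n\alpha<1$, we use $|U|\le N(N-1)$ and $|U|/b\le N$. The left side is then at most $\sum_{j\ge2}j^4e^j(n\alpha)^j/j!\lesssim(n\alpha)^2$.

If $n\alpha\ge1$, we use $|U|\le(T_1^2+T_2^2)/2+N$, where $T_1=\sum_iV_i$ and $T_2=\frac ML\sum_{j\in K}V_j$. Each of $T_1,T_2$ is a sum of at most $n$ independent terms bounded by $1$, with $|\EE T_l|\le\alpha M$ and variance at most $n\alpha$. Bernstein's inequality gives $\|T_l-\EE T_l\|_8\lesssim\sqrt{n\alpha}$ and $\|N\|_4\lesssim n\alpha$, so $\EE U^4\lesssim v'^4$. Hoeffding's inequality gives $\|T_l-\EE T_l\|_\psi\lesssim\sqrt n$, so $\EE e^{2|U|/b}\lesssim1$. The Cauchy--Schwarz inequality yields \eqref{eq:U}.

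Since $e^x\le1+x+x^2e^{|x|}$, we obtain $\log\EE e^{\nu(U-\EE U)}\lesssim\nu^2v'^2$ for $|\nu|\le1/b$. By Chernoff's bound,
$$
\PP\Big(\Big|\sum_{j\in K}\tilde y_j\Big|\ge uML\Big)\le2\exp\Big(-cm\min\Big(\frac{u^2\alpha^4M^4}{v'^2},\frac{u\alpha^2M^2}b\Big)\Big).
$$
Now $\alpha^2M^2/v'\ge\kappa_0/2$, $\alpha^2M^2/b\gtrsim\alpha\kappa_0$ and $\kappa_0\ge\alpha/\omega$. For $u\le1$ the minimum is thus at least $cu^2\alpha\kappa_0/\omega$.
\ep

\begin{lemma}\label{lem:pilot}
Let $\cE=M^{-2}\big(|\bar M^2-M^2|+\sum_i|\bar\theta_i^2-\theta_i^2|\big)$. Then $|\bar M-M|\le M\cE$, $\cE\preceq\epsilon$ and $\bar\theta_i-\theta_i\preceq\epsilon$.
\end{lemma}
\bp
The first claim is immediate. For $a\in[-1,1]$ we have $a\le M/2$, so
\begin{equation}\label{eq:slope}
|f_M(a)-f_M(\theta_i)|=|a-\theta_i|(M-a-\theta_i)\ge\tfrac g2|a-\theta_i|.
\end{equation}
The number $f_M(\phi_i(M))$ is the projection of $y_i$ on an interval that contains $f_M(\theta_i)=\EE y_i$. Hence $\zeta_i:=|\phi_i(M)-\theta_i|\le\min(2,2|\tilde y_i|/g)$, and $\|\zeta_i\|_\psi\lesssim\epsilon_0M/g$.

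Either $F(\bar M)=0$, or $\bar M=2$ and $0\le F(\bar M)\le F(M)$. In both cases $|F(\bar M)-F(M)|\le|F(M)|$. The functions $x^2$ and $-\phi_i(x)^2$ are all non-decreasing, so
$$
|\bar M^2-M^2|+\sum_i|\bar\theta_i^2-\phi_i(M)^2|=|F(\bar M)-F(M)|\le|F(M)|\le\Big|\sum_i\tilde y_i\Big|+2\sum_i\zeta_i.
$$
The last step uses $\sum_i\EE y_i=M^2-\|\theta\|^2$. It follows that
$$
\frac Mg\,\cE\le\frac Mg\cdot\frac{|\sum_i\tilde y_i|}{M^2}+\frac4{Mg}\sum_i\zeta_i.
$$
The first term is $\preceq(M/g)\sqrt\omega\,\epsilon_0$. The second has sub-Gaussian norm $\lesssim\epsilon_0n/g^2\le\omega\epsilon_0$. By \eqref{eq:eps}, $(M/g)\cE\preceq\epsilon$, and so $\cE\preceq\epsilon$.

By definition of $\bar\theta_i$, we have $|f_{\bar M}(\bar\theta_i)-y_i|\le|f_{\bar M}(\theta_i)-y_i|\le|\tilde y_i|+|\bar M-M|$. Therefore $|f_M(\bar\theta_i)-f_M(\theta_i)|\le2|\tilde y_i|+2M\cE$. By \eqref{eq:slope},
$$
|\bar\theta_i-\theta_i|\le4(M/g)\big(|\tilde y_i|/M+\cE\big)\preceq\epsilon.
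$$
\ep

\begin{lemma}\label{lem:final}
Let $\cE'=\cE+|\sum_{j\in K}\tilde y_j|/(ML)$ and $\Omega=\{\cE'\le\frac1{50}\}$. Then $\cE'\preceq\epsilon$. On $\Omega$, the committee is accepted if $M_K\ge M/2$. On $\Omega$, whenever it is accepted,
\begin{equation}\label{eq:final}
|\hat\theta_i-\theta_i|\le5|\tilde z_i|/L+5|\bar\theta_i-\theta_i|\indic\{i\in K\}+15|\theta_i|\cE'.
\end{equation}
\end{lemma}
\bp
The first claim follows from the two previous lemmas and \eqref{eq:eps}. By \eqref{eq:means}, $|\bar M\bar M_K-MM_K|\le ML\cE'$, so that $\bar M|\bar M_K-M_K|\le2ML\cE'$. On $\Omega$ we thus have
$$
|\bar M-M|\le0.02M,\qquad|\bar M_K-M_K|\le3L\cE'\le0.06L.
$$
If $M_K\ge M/2$, then $L\le2M_K$ and $\bar M_K\ge0.44M\ge\bar M/4$.

Suppose that the committee is accepted. Then $\bar M_K\ge L/5$: if $L=M$ this follows from $\bar M_K\ge\bar M/4$, and if $L=|M_K|$ from $\bar M_K=|\bar M_K|\ge0.94L$. By \eqref{eq:means}, the error before projection is
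$$
\big(\tilde z_i+(\bar\theta_i^2-\theta_i^2)\indic\{i\in K\}-\theta_i(\bar M_K-M_K)\big)/\bar M_K.
$$
Since $L>2$, this gives \eqref{eq:final}.
\ep

\subsection{Proof}

After $t$ tasks, the last complete epoch has length $m>t/4$. We have $|\hat\theta_i-\theta_i|\le2$ and $\indic\{\Omega^c\}\le50\cE'$. Lemma \ref{lem:final} therefore gives, in all cases,
$$
|\hat\theta_i-\theta_i|\lesssim|\tilde z_i|/L+|\bar\theta_i-\theta_i|+\cE'\preceq\epsilon.
$$
This holds for every $K$, and proves the first inequality of the theorem. It also gives $\EE[\|\hat\theta-\theta\|^2\mid K]\lesssim n\epsilon^2$.

If $M_K\ge M/2$, then $M\le L\le2|K|$, and Lemma \ref{lem:fluct} gives $\tilde z_i/L\preceq\epsilon\sqrt{\kappa+|K|/n}$. In \eqref{eq:final} we may replace $|\tilde z_i|/L$ and $\cE'$ by their minima with $1$. As $\PP(\Omega^c)\lesssim\epsilon^4$, we get, for any $K$,
\begin{equation}\label{eq:mse}
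\EE[\|\hat\theta-\theta\|^2\mid K]\lesssim\epsilon^2\big(n\kappa+|K|+\|\theta\|^2+n\epsilon^2+n\indic\{M_K<M/2\}\big).
\end{equation}

We now average over $K$. If $m=1$, then $\epsilon\ge1$ and the second inequality is trivial. Otherwise let $Y_i=\min(1,|\bar\theta_i-\theta_i|+|\bar M-M|/(4n))$, computed from the previous epoch. By Lemma \ref{lem:pilot}, $\|Y_i\|_2\lesssim\epsilon$. If $i\in K$ and $\theta_i<\mu/8$, then $Y_i\ge\mu/8$. If $i\notin K$, then $\theta_i\le M/(4n)+Y_i$. Thus $M_K<M/2$ implies $\frac1n\sum_iY_i\ge\mu/4$. By Markov's inequality,
$$
\EE|K|+n\PP(M_K<M/2)\lesssim k+n\epsilon^2/\mu^2.
$$

In view of \eqref{eq:mse}, it remains to show that $\|\theta\|^2+n\kappa\lesssim k(1+D)$. First, $\|\theta\|^2\le k+n\mu^2/64\le k+\|\theta\|^2/64$. Next, the labellers counted by $k$ have $\sum|\theta_i|\ge7M/8$, so $M^2\lesssim k\|\theta\|^2$. Since $n\le M^2/(n\mu^2)$,
$$
n\kappa\le\min(n,\alpha M^2)\le\frac{\alpha M^2}{\max(1,n\alpha\mu^2)}\lesssim k\,\frac{n\alpha\mu^2+D}{\max(1,n\alpha\mu^2)}\le k(1+D).
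$$
\ep

\section{Proof of Theorem \ref{th:regret}}\label{app:regret}

\subsection{Outline}

The weighted vote differs from the optimal one only if $|W|$ is at most the error on $W$. By Theorem \ref{th:conc}, the leading term of this error is proportional to $\sqrt{\alpha k}$. Under $Q$, the probability that $W$ is small carries a factor $1/\sqrt{1+\alpha k}$. These two factors cancel, and the remaining powers of $1+D$ are absorbed by the factor $e^{-D/2}$ of Proposition \ref{pr:B}.

\subsection{Intermediate results}

\begin{fact}[Erd\H{o}s \cite{E45}]\label{f:erdos}
Take $l$ real numbers of absolute value at least $a>0$, and give them independent uniform signs. Their sum falls in any given open interval of length $2a$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le(1+l)^{-1/2}$.
\end{fact}

\begin{lemma}\label{lem:ball}
Let $\pi=\sqrt{(1+D)/(1+\alpha k)}$. There is a partition $J_1,J_2$ of the labellers such that, for $j=1,2$, all real $y$ and all $h\ge0$,
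$$
Q\Big(\Big|\sum_{i\in J_j}w_iX_i-y\Big|\le h\Big)\lesssim\pi(1+h/\mu).
$$
\end{lemma}
\bp
Let $I=\{i:\mu/8\le|\theta_i|\le0.9\}$. Since $\mu\le0.8$ and $D\ge\alpha\sum_i(\theta_i-\mu)^2$, we have $\alpha k\le\alpha|I|+100D$. Hence $(1+\alpha|I|)^{-1/2}\lesssim\pi$.

Put at least $l=\lfloor|I|/2\rfloor$ elements of $I$ in each part. For $i\in I$ we have $|w_i|\ge\mu/4$ and $\beta_i\ge0.4\alpha$. The number $N'$ of answers from $I\cap J_j$ therefore dominates a binomial variable with parameters $l$ and $0.4\alpha$, and
$$
\EE_Q\frac1{1+N'}\le\min\Big(1,\frac1{0.4\alpha(l+1)}\Big)\lesssim\frac1{1+\alpha|I|}.
$$
Condition on who answers and on the labels outside $I\cap J_j$. Cover $[y-h,y+h]$ by $O(1+h/\mu)$ open intervals of length $\mu/2$. Fact \ref{f:erdos} and Jensen's inequality give the result.
\ep

\begin{lemma}\label{lem:mv}
The error rate of the majority vote satisfies $e_{\rm MV}\lesssim\rho^n\min(1,1/\sqrt s)$.
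\end{lemma}
\bp
For $s<4$ this follows from $\rho^n\ge e^{-4}$, so let $s\ge4$. Let $\nu={\rm artanh}\,\mu\in[\mu,1.1]$ and $\varphi(x)=\max(1-\nu x,0)$. Then $e_{\rm MV}\le\EE\varphi(\sum_iV_i)$.

As a function of $\theta$, this expectation is symmetric and affine in each coordinate. Its first derivatives are non-positive because $\varphi$ is non-increasing. Its mixed second derivatives are
$$
\tfrac{\alpha^2}4\EE[\varphi(S+2)-2\varphi(S)+\varphi(S-2)]\ge0,
$$
where $S$ is the sum of the other $V_i$. Replacing two coordinates by their average thus cannot decrease it. By repeated averaging and monotonicity, it is at most its value at $\theta=(\mu,\ldots,\mu)$.

For that crowd, $P^+(x)=\rho^nQ(x)e^{\nu\sum_ix_i}$. Lemma \ref{lem:ball}, with $D=0$ and $k=n$, gives $Q(\sum_iX_i=j)\lesssim1/\sqrt d$ for all $j$. Hence
$$
e_{\rm MV}\lesssim\frac{\rho^n}{\sqrt d}\sum_{j\in\mathbb Z}\varphi(j)e^{\nu j}\lesssim\frac{\rho^n}{\nu\sqrt d}\le\frac{\rho^n}{\sqrt s}.
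$$
\ep

Now fix a task $t\ge2$. It uses an estimate $\hat p$, independent of $X(t)$, from an epoch of length $m$ with $t/4<m\le t-1$. Let
$$
\epsilon=(\alpha\kappa m)^{-1/2},\qquad\bar\eta=\max(\eta,\eta_m),\qquad\sigma=\sqrt d\,\epsilon/\bar\eta\le\min\big(2\sigma_t,(C_0\kappa)^{-1/2}\big).
$$
Let $e_i=\hat w_i-w_i$ if $\hat p_i(1-\hat p_i)\ge\eta_m$ and $|\hat p_i-p_i|\le\bar\eta/2$, and $e_i=0$ otherwise. In the first case, $x(1-x)$ is at least $\bar\eta$ at one end of the segment between $p_i$ and $\hat p_i$, hence at least $\bar\eta/2$ on the whole segment. By Theorem \ref{th:conc},
\begin{equation}\label{eq:e}
|e_i|\le\min\big(1,\,2|\hat p_i-p_i|/\bar\eta\big),\qquad\|e_i\|_\psi\lesssim\sigma/\sqrt d.
\end{equation}

Let $\cB$ be the event that $|\hat p_i-p_i|>\bar\eta/2$ for some labeller $i$ who answers task $t$. If $\eta_m\le\eta/2$, the majority vote is used only on $\cB$. If the weighted vote is used and $\cB$ does not occur, then $\hat w^TX=W+e^TX$. Proposition \ref{pr:excess} gives
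\begin{equation}\label{eq:dec}
r(t)\le e_{\rm MV}\indic\{\eta_m>\eta/2\}+\PP(\cB)+r',\qquad r'=\EE\big[\tanh(|W|/2)\indic\{|W|\le|e^TX|\}\big].
\end{equation}

\begin{lemma}\label{lem:plug}
There is a universal constant $c_1\in(0,1)$, not depending on $C_0$, such that $\sigma\le c_1$ implies
$$
\PP(\cB)\lesssim\rho^n\sigma^3/\sqrt d\qquad\text{and}\qquad r'\lesssim\rho^n\Phi(\sigma)\min(1,\sigma^2/\lambda^2).
$$
\end{lemma}
\bp
Each labeller answers with probability $\alpha$, independently of $\hat p$. Theorem \ref{th:conc} thus gives $\PP(\cB)\le2de^{-cd/\sigma^2}$. For small $c_1$ this is $\lesssim de^{-2d}\sigma^3$. The first claim follows since $\rho^n\ge e^{-d}$.

For the second claim, we may assume $\bar\eta\le1/4$, as otherwise $e=0$. Then $\epsilon\le\sigma/\sqrt d$. Let $\Delta_j=\sum_{i\in J_j}e_iX_i$. We need three estimates under $\EE_Q$.

First, given $e$ and the set $A$ of labellers who answer, the signs are uniform. By the inequalities of Khintchine and Minkowski, and \eqref{eq:e},
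$$
\EE_Q\Delta_j^{12}\lesssim\EE_Q\Big(\sum_{i\in A}e_i^2\Big)^6\lesssim\EE_Q[N^6](\sigma^2/d)^6\lesssim\sigma^{12}.
$$
Second, $|e_i|\le1$ implies $\cosh(6e_i)\le1+Ce_i^2$. By Jensen's inequality and \eqref{eq:e}, for small $c_1$,
$$
\EE_Q\exp(6|\Delta_j|)\le2\,\EE\exp(C\alpha\|e\|^2)\le\frac2n\sum_i\EE\exp(Cde_i^2)\le4.
$$
Third, by the second part of Theorem \ref{th:conc},
\begin{equation}\label{eq:l2}
\|\Delta_j\|_2\le\sqrt{\alpha\EE\|e\|^2}\lesssim\frac\sigma{\sqrt d}\sqrt{\alpha k(1+D)}+\frac{\sigma^2}{\sqrt s}.
\end{equation}

As in Proposition \ref{pr:excess}, $r'=B\,\EE_Q[\sinh(|W|/2)\indic\{|W|\le|e^TX|\}]$. If $0<|W|\le|e^TX|$, then $\lambda\le|W|\le2|\Delta_j|$ for $j=1$ or $j=2$, and then $\sinh(|W|/2)\le|\Delta_j|\exp|\Delta_j|$. Condition on $e$ and on the labels in $J_j$, which determine $\Delta_j$, and apply Lemma \ref{lem:ball} to the other part. This gives
$$
r'\lesssim B\sum_{j=1}^2\EE_Q\Big[|\Delta_j|\exp(|\Delta_j|)\min\Big(1,\pi\Big(1+\frac{|\Delta_j|}\mu\Big)\Big)\min\Big(1,\frac{\Delta_j^2}{\lambda^2}\Big)\Big].
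$$
By H\"older's inequality with exponents $2,6,6,6$ and the first two estimates,
$$
r'\lesssim B\min(1,\sigma^2/\lambda^2)\sum_{j=1}^2\|\Delta_j\|_2\min\big(1,\pi(1+\sigma/\mu)\big).
$$
Each summand is $\lesssim\sigma$. We may also multiply the first term of \eqref{eq:l2} by $\pi(1+\sigma/\mu)$ and the second by $1$, which shows that each summand is $\lesssim(1+D)(\sigma/\sqrt d+\sigma^2/\sqrt s)$. As $\sigma\le1$, each summand is therefore $\lesssim(1+D)\Phi(\sigma)$. Finally, $B(1+D)\lesssim\rho^n$ by Proposition \ref{pr:B}.
\ep

\subsection{Proof}

We fix $C_0=c_1^{-2}$. Suppose first that $\sigma_t\le c_1/4$. Then $t\ge2$, $\sigma\le c_1$ and $\eta_m^2\le4C_0\sigma_t^2\eta^2\le\eta^2/4$. Now \eqref{eq:simple} follows from \eqref{eq:dec} and Lemma \ref{lem:plug}, because $\lambda\le1$ and $\Phi(\sigma)\le\Phi(2\sigma_t)\le4\Phi(\sigma_t)$.

Suppose next that $\sigma_t>c_1/4$. The right side of \eqref{eq:simple} is then $\gtrsim\rho^n\min(1,1/\sqrt s)\gtrsim e_{\rm MV}$. This settles $t=1$. It also settles $s<4$, where the right side is $\gtrsim1$. If $s\ge4$ and $t\ge2$, then $\kappa=1$ by Proposition \ref{pr:B}, so $\sigma\le c_1$. Then \eqref{eq:dec} and Lemma \ref{lem:plug} apply again. This proves \eqref{eq:simple}.

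To sum over the tasks, let $a=d/(\alpha\kappa\eta^2)$, so that $\sigma_u^2=a/u$. Let $t_\lambda=a/\lambda^2$, $\tau=\min(t,t_\lambda)$ and $u_0=a/\min(1,s)=t_0/\eta^2$. We have
\begin{equation}\label{eq:sum}
\sum_{u\le t}\sigma_u\min(1,t_\lambda/u)\lesssim\sqrt{a\tau}.
\end{equation}
Since $\Phi(\sigma)\le2\sigma$, this gives the bound on $R(\infty)$.

By \eqref{eq:sum}, the first term of $\Phi$ contributes $\lesssim\sqrt{a\tau/d}$. Over the tasks $u\le u_0$, the second term contributes at most $\min(2\sqrt{au_0},u_0/\sqrt s)\le2a/\sqrt s$. Over the later tasks it contributes at most
$$
\frac a{\sqrt s}\sum_{u_0<u\le t}\frac1u\min(1,t_\lambda/u)\lesssim\frac a{\sqrt s}\log(2+\tau/u_0).
$$
Altogether, $R(t)\lesssim\eta^{-2}\Psi(\eta^2\tau)$.
\ep

\section{Proof of Theorem \ref{th:lower}}

\subsection{Outline}

Every $p\in\cP$ has $M\ge n\mu\ge20$. Thus Assumption \ref{a:q} holds, $\gamma\ge0.81\mu^2$ and $\kappa\ge\kappa^\star/2$. By monotonicity, \eqref{eq:simple} holds with $\kappa^\star,\frac1{30},\lambda_0$ in place of $\kappa,\eta,\lambda$. The summation above then gives the upper bound.

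For the lower bound, we perturb the weights of an almost homogeneous crowd by $\pm h$, and bound the regret during the time in which the signs cannot be learned. One value of $h$ gives the square root. Superposing dyadic values gives the logarithm. In the rest of this appendix we drop the stars from $\kappa^\star$, $t_0^\star$ and $\Psi^\star$. Note that $d=n\alpha$ and $n\ge25$.

\subsection{Intermediate results}

Let $c_2\le\frac1{10}$ be a small universal constant, and let
$$
b=\lfloor n/4\rfloor,\quad h_0=c_2\sqrt{\kappa/d}=c_2\min(\mu,d^{-1/2}),\quad\theta_0=\frac{n\mu}{4b(1-h_0^2)},\quad w_0=\log\frac{1+\theta_0}{1-\theta_0}.
$$
Since $n/(4b)\le9/8$, we have $\theta_0\le10/11$ and $2\mu\le w_0\lesssim\mu$. Also $\theta_0-\mu\lesssim1/n+h_0^2\lesssim1/d$.

For $v\in[-h_0,h_0]^b$, we define a crowd by its weights. For $j\le b$, labellers $2j-1$ and $2j$ have weights $w_0+v_j$ and $w_0-v_j$. The next $2b$ labellers have weight $w_0$, and the others have weight $0$. All weights lie in $[0,\log21+0.1]$, so $\eta\ge\frac1{30}$. Moreover,
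$$
\theta_{2j-1}+\theta_{2j}=2\theta_0\,\frac{1-\tanh^2(v_j/2)}{1-\theta_0^2\tanh^2(v_j/2)}\ge2\theta_0(1-h_0^2),
$$
so $M\ge n\mu$. The crowd thus belongs to $\cP$ whenever all its weights are integer multiples of some $h\ge\lambda_0$.

Let $B_0$ and $Q_0$ denote $B$ and $Q$ for $v=0$. On $[0,10/11]$, the derivative of $\log(1-\alpha+\alpha\sqrt{1-\theta^2})$ is at least $-C\alpha$. Hence $B_0\ge\rho^n\exp(-Cd(\theta_0-\mu))\gtrsim\rho^n$. Under $Q_0$, each of the first $4b$ labellers answers with the same probability $\beta\in[0.4\alpha,\alpha]$, so $d/6\le2b\beta\le d/2$.

In the next two lemmas, $v=v^0+h\xi$, where $v^0$ and $h>0$ are fixed, $\max_j|v_j^0|+h\le h_0$, and $\xi$ is uniform on $\{+1,-1\}^b$. We consider a task of index at most
$$
t_h=\frac{c_2^2}{16\alpha\kappa h^2}=t_0\Big(\frac{h_0}{4h}\Big)^2.
$$
We denote by $\bar\xi$ the conditional mean of $\xi$ given the labels of the earlier tasks.

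\begin{lemma}\label{lem:info}
For all $j$, $\EE\bar\xi_j^2\le Cc_2$, where $C$ does not depend on $c_2$.
\end{lemma}
\bp
Take two crowds with weights in $[0,w_0+h_0]$ that differ only in the weight of labeller $i$, by $2h$. Their values of $\theta_i$ differ by at most $h$. The labels of the others have the same law in both crowds. Given these labels, $X_i=\pm1$ with probability $\alpha(1\pm\theta_iZ)/2$, where $Z=\tanh(\sum_{l\ne i}w_lX_l/2)$. As $|\theta_i|$ is bounded away from $1$, the chi-square bound shows that the Kullback--Leibler divergence for one task is $\lesssim\alpha h^2\EE Z^2$. All $w_l$ and $\theta_l$ are $O(\mu)$, so $\EE Z^2\lesssim\min(1,s+s^2)\lesssim\kappa$.

Changing $\xi_j$ changes two weights. By Pinsker's inequality and the triangle inequality, it changes the law of the earlier tasks by at most $Ch\sqrt{\alpha\kappa t_h}\le Cc_2$ in total variation. By convexity, the same bound holds between their laws given $\xi_j=1$ and given $\xi_j=-1$. This last distance equals $\EE|\bar\xi_j|\ge\EE\bar\xi_j^2$.
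\ep

\begin{lemma}\label{lem:step}
For small enough $c_2$ and a universal constant $C_1$, the simple regret $\bar r$ of any algorithm, averaged over $\xi$, satisfies:
\begin{enumerate}
\item[(a)] $\bar r\gtrsim\rho^nh$ if $v^0=0$;
\item[(b)] $\bar r\gtrsim\rho^n\sqrt d\,h^2/\mu$ if $h\ge C_1\mu/\sqrt d$.
\end{enumerate}
\end{lemma}
\bp
Fix a value $x$ of the current labels. Below, $\EE$ is over $\xi$, the earlier tasks and the randomness of the algorithm, and $\hat G$ is the output on $x$. For $j\le b$, let $a_j=x_{2j-1}-x_{2j}$ and $a'_j=|x_{2j-1}|-|x_{2j}|$. Then
$$
W=T+T'+h\,\xi^Ta,\qquad T=w_0\sum_{i\le2b}x_i+a^Tv^0,\qquad T'=w_0\sum_{2b<i\le4b}x_i.
$$
The ratio $\sqrt{P^+(x)P^-(x)}/(B_0Q_0(x))$ is the product of $\cosh(w_0/2)/\cosh(w_i/2)$ over the $i\le2b$ with $x_i\ne0$. By Taylor's formula for $\log\cosh$, it is at least $e^{-\Gamma}\ge1-\Gamma$, where
$$
\Gamma=|v^Ta'|+h_0^2\sum_{i\le2b}|x_i|.
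$$
Write $y_-=\max(-y,0)$. Proposition \ref{pr:excess} and $\sinh y\ge y$ for $y\ge0$ give
\begin{equation}\label{eq:low}
\bar r\ge\frac{B_0}2\sum_xQ_0(x)\,\EE\big[e^{-\Gamma}(\hat GW)_-\big].
\end{equation}

Let $\cG$ be the set of $x$ such that
$$
\|a\|\ge\sqrt d/4,\qquad\EE|\bar\xi^Ta|\le\sqrt d/40,\qquad\EE\Gamma^2\le1/400.
$$
Membership in $\cG$ depends only on $x_1,\ldots,x_{2b}$. Under $Q_0$, $\|a\|^2$ has mean $2b\beta\ge d/6$ and variance at most four times its mean. By the Paley--Zygmund inequality, the first condition has probability at least $1/100$. The $a_j$ are independent and centered, with variance at most $2\beta$, and so are the $a_j'$. Hence the $Q_0$-average of $\EE(\bar\xi^Ta)^2$ is $\lesssim c_2d$ by Lemma \ref{lem:info}, and that of $\EE\Gamma^2$ is $\lesssim dh_0^2+d^2h_0^4\lesssim c_2^2$. By Markov's inequality, we can fix $c_2$ so that $Q_0(\cG)\ge1/200$.

Let $\ell=h\sqrt d/80$, and take $x\in\cG$ with $|T+T'|\le\ell$. Note that $\ell\le h\|a\|/20$. Khintchine's inequality gives $\EE|\xi^Ta|\ge\|a\|/\sqrt3$. Since $\hat G$ and $\xi$ are independent given the earlier tasks, $\EE[\hat G\,\xi^Ta]\le\EE|\bar\xi^Ta|\le\|a\|/10$. By the Cauchy--Schwarz inequality, $\EE[\Gamma|W|]\le(\ell+h\|a\|)/20$. Using $y_-=(|y|-y)/2$,
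$$
\EE\big[e^{-\Gamma}(\hat GW)_-\big]\ge\frac{h\|a\|}2\Big(\frac1{\sqrt3}-\frac1{10}\Big)-\ell-\frac{\ell+h\|a\|}{20}\ge\frac{h\|a\|}8.
$$
By \eqref{eq:low},
\begin{equation}\label{eq:low2}
\bar r\gtrsim\rho^nh\sqrt d\ Q_0\big(\cG\cap\{|T+T'|\le\ell\}\big).
\end{equation}

Under $Q_0$, $T'$ is independent of $x_1,\ldots,x_{2b}$. By Chebyshev's inequality, $|T|\le40w_0\sqrt d$ outside a set of probability at most $1/800$.

In case (a), $T$ and $-T'$ have the same law, and $T$ takes at most $81\sqrt d$ values in this range. For small $c$, those of probability less than $c/\sqrt d$ have total probability at most $1/800$. On a subset of $\cG$ of probability at least $1/400$, the conditional probability that $T'=-T$ is thus at least $c/\sqrt d$. With \eqref{eq:low2}, this proves (a).

In case (b), $T'/w_0$ is a sum of $2b$ independent centered variables whose variance and third absolute moment equal $\beta$. By the Berry--Esseen theorem, its distribution function is within $C/\sqrt d$ of that of a centered Gaussian with variance $2b\beta\asymp d$. Given $T$ in the above range, the probability that $|T+T'|\le\ell$ is therefore at least $ch/\mu-C/\sqrt d$. This is $\gtrsim h/\mu$ if $C_1$ is large. With \eqref{eq:low2}, this proves (b).
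\ep

\subsection{Proof}

We take $c=c_2/4$ in the statement, so that $\lambda_0\le h_0/4$. Let $\tau=\min(t,1/(\alpha\kappa\lambda_0^2))$. Call the numbers $w_02^{-j}$, $j\ge0$, {\it scales}. Let $h_*$ be the smallest scale that is at least $\max(\lambda_0,\frac{h_0}4\sqrt{t_0/t})$. Then
$$
h_*\le h_0/2,\qquad t_{h_*}\le t,\qquad h_*\asymp(\alpha\kappa\tau)^{-1/2}.
$$
For $h\le h_0/2$ we have $t_h\ge t_0/4>6$, so the interval $(t_h/4,t_h]$ contains at least $t_h/2$ integers. In both constructions below, all weights are integer multiples of $h_*$, so the crowds belong to $\cP$.

First take $v=h_*\xi$. Summing Lemma \ref{lem:step}(a) over the tasks up to $t_{h_*}$ gives
\begin{equation}\label{eq:first}
R^\star(t)\gtrsim\frac{\rho^n}{\alpha\kappa h_*}\asymp\rho^n\sqrt{\frac\tau{\alpha\kappa}}.
\end{equation}

Next, let $J\ge1$ be the number of scales in $[h_*,h_0/2]$. Since $h_0/h_*\asymp\sqrt{\tau/t_0}$, we have $J\gtrsim\log(2+\tau/t_0)$. Let $J'$ be the number of these scales that are at least $C_1\mu/\sqrt d$. Take $v=\sum_hh\,\xi^h$, where the sum is over these $J'$ scales and the $\xi^h$ are independent uniform sign vectors. The scales add up to at most $h_0$.

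For each such $h$, condition on the other sign vectors and apply Lemma \ref{lem:step}(b) to the tasks in $(t_h/4,t_h]$. These intervals are disjoint, so
\begin{equation}\label{eq:second}
R^\star(t)\gtrsim\rho^n\frac{\sqrt d}{\alpha\kappa\mu}J'.
\end{equation}
The remaining scales are $h_*,2h_*,4h_*,\ldots$, and are all below $C_1\mu/\sqrt d$. Thus $J-J'\le C_1\mu/(\sqrt d\,h_*)$. By \eqref{eq:first}, inequality \eqref{eq:second} also holds with $J-J'$ in place of $J'$, and hence with $J$. Together with \eqref{eq:first}, this gives $R^\star(t)\gtrsim\Psi(\tau)$.
\ep

\section{Proof of Theorem \ref{th:random}}

Fix $p$ satisfying Assumption \ref{a:q}, and let $a=d/(\alpha\kappa\eta^2)$. There are $O(a)$ tasks with $\sigma_t>c_1/4$. For the others, $r(t)\le\PP(\cB)+r'$ by \eqref{eq:dec}, and the terms $\PP(\cB)$ add up to $O(a)$ by Lemma \ref{lem:plug}. For fixed $x$ with $N$ answers and $w^Tx\ne0$, \eqref{eq:e} gives $\|e^Tx\|_\psi\lesssim N\sigma_t/\sqrt d$. Therefore
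$$
\sum_t\PP\big(|e^Tx|\ge|w^Tx|\big)\le2\sum_{t\ge1}\exp\Big(-\frac{c\,d\,(w^Tx)^2t}{aN^2}\Big)\lesssim\frac{aN^2}{d\,(w^Tx)^2}.
$$
Since $\tanh(|W|/2)\le|W|/2$, we obtain
\begin{equation}\label{eq:inst}
R(\infty)\lesssim\frac1{\alpha\kappa\eta^2}\Big(d+\EE\Big[\frac{N^2}{|W|}\indic\{W\ne0\}\ \Big|\ p\Big]\Big).
\end{equation}

Now let $p$ be random. Each $w_i$ has a density bounded by $H/4$, and so does $w^Tx$ for every $x\ne0$. For $x$ with $N$ answers, let $\ell_x=\delta(4n)^{-N}/H$, which is less than $1$. The probability that $|w^Tx|<\ell_x$ for some $x\ne0$ is at most
$$
\frac H2\sum_{x\ne0}\ell_x=\frac\delta2\Big(\Big(1+\frac1{2n}\Big)^n-1\Big)\le\frac\delta2.
$$

We have $|W|=|w^TV|$. Under the joint law of $(p,V)$, and given $V=x\ne0$, the $p_i$ remain independent, with densities bounded by $H/\eta_0$. Then $w^Tx$ has a conditional density bounded by $H/(4\eta_0)$, so
$$
\EE\Big[\frac{\indic\{|W|\ge\ell_x\}}{|W|}\ \Big|\ V=x\Big]\le1+\frac H{2\eta_0}\log\frac1{\ell_x}\le C'N\log(n/\delta).
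$$
As $\EE N^3\lesssim d^3$, it follows that $\EE[N^2|W|^{-1}\indic\{|W|\ge\ell_V\}]\le C'd^3\log(n/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$, the conditional expectation given $p$ is at most $2/\delta$ times this bound. When moreover $|w^Tx|\ge\ell_x$ for all $x\ne0$, this conditional expectation is the one in \eqref{eq:inst}. Since $\eta\ge\eta_0/2$, the theorem follows.
\ep

\end{document}
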